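# Rationalizability without Iterated Elimination: Tight Bounds for Learning in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An action is $\Delta$-rationalizable if it survives the iterated removal of actions that are dominated with margin $\Delta$. Published guarantees for learning such actions grow with the elimination length $L$, which can be as large as the number of actions. We determine the cost of this task when $L$ is unrestricted. For $N$ players with at most $A$ actions each, we give an algorithm that finds a $\Delta$-rationalizable profile in $(N\log A/\Delta)^{O(1/\Delta)}$ rounds of full-information feedback. This is polynomial in $N$ and $\log A$ for every fixed margin. We also prove that every algorithm needs $(N\log A)^{\Omega(1/\Delta)}$ rounds once $A$ is sufficiently large, so both the base and the exponent are necessary. For games with $d$-dimensional linear payoffs, where $L$ can be exponential in $d$, we show that the minimax sample complexity under bandit feedback is $(Nd)^{\Theta(1/\Delta)}$ whenever $d$ exceeds a fixed polynomial in $\log N$ and $1/\Delta$.

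## 1 Introduction

A basic requirement on learning agents is that they avoid dominated actions, as well as actions that pay off only against dominated actions of their opponents. Iterating this requirement leads to rationalizability (Bernheim, 1984; Pearce, 1984). The concept is used to predict behavior in markets and auctions, and more recently to rule out collusion between pricing algorithms (Nisan and Zerah, 2026). Approximate equilibria do not provide it: an approximate correlated equilibrium can be supported entirely on iteratively dominated actions (Wu et al., 2022).

The direct solution is to estimate the whole game and carry out the elimination. With $N$ players and $A$ actions each, this requires visiting all $A^N$ profiles.

Wu et al. (2022) gave the first algorithm with polynomial sample complexity. Wang et al. (2023) improved the bound to $\widetilde O(LNA/\Delta^2)$ bandit samples by computing $L$ successive best responses, where $L$ is the number of elimination rounds and $\Delta$ is the dominance margin. They also used this procedure to initialize algorithms for rationalizable equilibria.

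These results leave three questions open. **(a)** The guarantees pay for every elimination round. Even with full-information feedback and a constant margin, they require $\Theta(A)$ rounds in some two-player games. Can the elimination order be bypassed? **(b)** The published lower bounds either concern particular dynamics or use games with $L\le2$. What does a long elimination cost an arbitrary algorithm? **(c)** In structured games with exponentially many actions, $L$ can itself be exponential. Is rationalizable play learnable there from polynomially many samples?

We answer all three questions. Our contributions are the following.

- We give an algorithm that finds a $\Delta$-rationalizable profile in $(N\log A/\Delta)^{O(1/\Delta)}$ rounds of full-information feedback (Theorem 1). The bound does not involve $L$, and its exponent does not involve $N$. Bandit feedback costs one further factor of $A$.

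- We prove a matching lower bound of $(N\log A)^{\Omega(1/\Delta)}$ rounds for sufficiently large $A$ (Theorem 2 and Corollary 2). It holds for all randomized algorithms, even without noise. Approximate correlated equilibria need only polylogarithmically many rounds in $N$ at fixed accuracy, so this separates the two learning problems.

- We show that the minimax bandit sample complexity of $d$-dimensional linear games is $(Nd)^{\Theta(1/\Delta)}$ for $d\ge(\Delta^{-1}\ln N)^{C}$, where $C$ is an absolute constant (Corollary 1 and Theorem 3). At a fixed margin, iterated best response can need $e^{\Omega(d)}$ steps in these games.

## 2 Related Work

We discuss earlier work on rationalizable learning and the origins of the techniques that we use.

**Learning and Iterated Dominance.** Knuth et al. (1988) studied the computational complexity of iterated elimination. Hofbauer and Weibull (1996) identified evolutionary dynamics under which iteratively dominated strategies vanish in the limit. Wu et al. (2022) showed that dual averaging can need exponentially many rounds, and they introduced a variant of Exp3 that needs polynomially many. The closest work is Wang et al. (2023), whose definitions we adopt. They proved the upper bound above and an $\Omega(NA/\Delta^2)$ bandit lower bound for $L\le2$, and they conjectured that $\Theta(LNA/\Delta^2)$ is the minimax rate. Our Lemma 1 is the observation behind their algorithm.

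**Swap Regret and Equilibrium Learning.** Peng and Rubinstein (2024) and Dagan et al. (2024) obtain average swap regret $\epsilon$ in a number of rounds that is polylogarithmic in $A$ and exponential in $1/\epsilon$. They run no-regret learners at many time scales and use the fact that the best payoff against an averaged reward vector cannot fall substantially at every scale. We borrow this multiscale idea. Their guarantee concerns average play and does not imply rationalizability. The additions needed here are a potential over the unknown elimination order and a rule for freezing players. Their lower bounds, like ours, arrange time along a tree. Our lower bound must also fix a single game in advance and maintain a dominance margin at every profile. At the other extreme, well-supported approximate Nash equilibria require $2^{\Omega(N)}$ queries at constant accuracy (Babichenko, 2016).

**Linear Payoffs.** We estimate linear payoffs with the barycentric spanners of Awerbuch and Kleinberg (2008). Compressing a hard instance with nearly orthogonal vectors is also an established technique. It was used by Du et al. (2020) in reinforcement learning and by Daskalakis et al. (2024) for swap regret.

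## 3 Preliminaries

There are $N\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ of size at most $A$, where $A\ge2$. Its payoff is $u_i(a,b)\in[0,1]$ when it plays $a$ and its opponents play the profile $b$. Payoffs extend linearly to mixed actions.

A *belief* $W$ is a distribution over full action profiles. We write
$$u_i(a,W)=\mathbb E_{p\sim W}\,u_i(a,p_{-i}),\qquad V_i(W)=\max_{a\in\mathcal A_i}u_i(a,W).$$

### 3.1 Iterated Dominance

Fix $\Delta\in(0,1]$ and let $E_0=\emptyset$. An action $a\in\mathcal A_i$ lies in $E_l$ if some mixed action $x$ of player $i$ satisfies
$$u_i(x,b)\ge u_i(a,b)+\Delta\quad\text{for every } b \text{ that contains no action of }E_{l-1}.$$
The sets $E_l$ increase with $l$. The *elimination length* $L$ is the least $l$ with $E_{l+1}=E_l$.

The *level* of an action is $\ell(a)=\min\{l:a\in E_l\}$, with $\min\emptyset=\infty$. The level of a profile is $\ell(p)=\min_i\ell(p_i)$. An action or profile is *$\Delta$-rationalizable* if its level is infinite.

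### 3.2 Feedback and Linear Games

The learner coordinates the players. It knows the action sets and $\Delta$, chooses one profile $p$ in each round, and finally outputs a profile that should be $\Delta$-rationalizable.

Under *bandit feedback*, it observes for each $i$ a variable in $[0,1]$ with conditional mean $u_i(p_i,p_{-i})$. Under *full-information feedback*, it observes such a variable with conditional mean $u_i(a,p_{-i})$ for every $i$ and every $a\in\mathcal A_i$. Minimax statements refer to success probability $2/3$.

A game is *linear of dimension $d$* if $u_i(a,b)=\langle\phi_i(a),\theta_i(b)\rangle$ for known maps $\phi_i$ into $\mathbb R^d$ and arbitrary unknown maps $\theta_i$. The action sets are finite but may have any size. Extensive-form games with sequence-form features are an example.

We use two standard facts.

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $g_1,\dots,g_n\in[0,1]^{\mathcal A_i}$, let $\eta=\sqrt{8\ln A/n}$, and let $\mu_t(a)\propto\exp(\eta\sum_{s<t}g_s(a))$. Then
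$$\max_a\frac1n\sum_{t=1}^n g_t(a)\le\frac1n\sum_{t=1}^n\langle\mu_t,g_t\rangle+\sqrt{\frac{\ln A}{2n}}.\tag{1}$$

**Nearly orthogonal vectors.** For $K\ge2$ and $\xi\in(0,1)$, there are $K$ unit vectors in dimension $\lceil4\xi^{-2}\ln K\rceil$ whose pairwise inner products have absolute value at most $\xi$. This follows from Hoeffding's inequality and a union bound for random sign vectors.

The second fact gives linear games with very long eliminations. Give two players the actions $\{1,\dots,K-1,\star\}$, and take vectors $\psi(a)$ as above with $\xi=1/12$. Let $b^+=\min\{b+1,K-1\}$ and $\star^+=K-1$. Both players have the payoff
$$u(a,b)=\tfrac14+\tfrac12\big\langle\psi(a),\,\psi(b^+)+\tfrac12\psi(\star)\big\rangle.$$
The unique best response to $b$ is $b^+$, and $\star$ beats every action outside $\{b^+,\star\}$ by at least $1/8$. For $\Delta\le1/8$, induction gives $\ell(a)=a$ for all $a\le K-2$. Thus $L\ge K-2$ in dimension $O(\log K)$, and iterated best response from action 1 visits every level.

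## 4 Algorithms

We first describe the algorithm in terms of payoff estimates and then implement the estimates under each type of feedback.

### 4.1 Recursive Lifting with Frozen Players

Given a failure probability $\delta\in(0,1)$, set
$$\varepsilon=\frac\Delta8,\qquad \tau_j=1-2j\varepsilon,\qquad H=\Big\lfloor\frac4\Delta\Big\rfloor+1,\qquad n=\Big\lceil\frac{32\ln A}{\Delta^2}\Big\rceil,$$
$$R=200N^2n,\qquad Q=2(2NR)^H,\qquad J=\lceil\log_2(2/\delta)\rceil,$$
and take $\eta$ as in (1). An *estimate* for a pair $(i,W)$ is a vector $g\in[0,1]^{\mathcal A_i}$. It is *accurate* if $|g(a)-u_i(a,W)|\le\varepsilon$ for all $a$.

The procedure $\mathrm{Lift}(j,S,p)$ starts from a profile $p$ and may move only the players in $S$. It aims for one of two outcomes. The first is a profile whose level is as high as the players outside $S$ permit. The second is a pair $(i,W)$ with $V_i(W)\le\tau_j$. Since $\tau_H<0$, the second outcome is impossible for $j=H$. When $S=[N]$, the first outcome is a rationalizable profile.

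Each player keeps a distribution $\mu_i$ over its actions. Suppose that a recursive call returns $(i,W)$. If $\mu_i$ performs poorly against $W$, we update it. After $n$ such updates, the regret bound shows that every action performs poorly against the average belief, which gives the second outcome.

Otherwise, a constant fraction of $\mu_i$ lies on nearly best responses to $W$. We draw one of them and freeze player $i$ there, so that the next recursive call must make progress with another player. Freezing keeps the recursion depth independent of $N$.

**Algorithm 1: $\mathrm{Lift}(j,S,p)$**

1. If $S=\emptyset$, return the profile $p$.
2. If $j=0$, return the pair $(\min S,\text{ point mass at }p)$.
3. For each $i\in S$, let $\mu_i$ be uniform on $\mathcal A_i$ and let $\mathcal W_i$ be an empty list.
4. Run $R$ phases. Each phase starts with $F=\emptyset$ and repeats the following steps.
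   - Call $\mathrm{Lift}(j-1,S\setminus F,p)$. If it returns a profile, replace $p$ by that profile and end the phase.
   - Otherwise it returns a pair $(i,W)$. Request an estimate $g$ for this pair.
   - *Learning step.* If $\langle\mu_i,g\rangle\le\tau_{j-1}-4\varepsilon$, append $W$ to $\mathcal W_i$ and update $\mu_i(a)\propto\mu_i(a)e^{\eta g(a)}$. If $\mathcal W_i$ now has $n$ entries, return $i$ together with their average.
   - *Freezing step.* If instead $\langle\mu_i,g\rangle>\tau_{j-1}-4\varepsilon$, let $B=\{a:g(a)\ge\tau_{j-1}-6\varepsilon\}$. Redraw $p_i$ from $\mu_i$ conditioned on $B$, and add $i$ to $F$.
5. Return the profile $p$.

All variables are local to the call. The complete algorithm starts from any profile $p$ and calls $\mathrm{Lift}(H,[N],p)$ a total of $J$ times. It replaces $p$ whenever a profile is returned, and it outputs the last $p$.

**Theorem 1 (Upper bound).** *The algorithm requests at most $JQ$ estimates. If each is accurate with conditional probability at least $1-\delta/(2JQ)$, then the output is $\Delta$-rationalizable with probability at least $1-\delta$. Under full-information feedback, this takes at most*
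$$JQ\Big\lceil\frac{32}{\Delta^2}\ln\frac{4AJQ}{\delta}\Big\rceil=\Big(\frac{N\ln A}{\Delta}\Big)^{O(1/\Delta)}\ln^2\frac2\delta$$
*rounds.*

### 4.2 Bandit Feedback

An estimate concerns the payoffs of one player, so it can be obtained by trying each action of that player. In a linear game, $d$ actions suffice.

**Corollary 1 (Bandit sample complexity).** *A $\Delta$-rationalizable profile can be found with probability at least $1-\delta$ from*
$$A\Big(\frac{N\ln A}{\Delta}\Big)^{O(1/\Delta)}\ln^2\frac2\delta$$
*bandit samples in any game. In a linear game of dimension $d$, it can be found from $(Nd/\Delta)^{O(1/\Delta)}\ln^2(2/\delta)$ bandit samples.*

At a fixed margin, the first bound replaces the factor $L$ of Wang et al. (2023) by a polynomial in $N$ and $\log A$. Their conjectured rate can therefore hold only while $L$ is below such a polynomial.

## 5 Lower Bounds

We now construct games on which no algorithm is faster than iterated best response, even though the elimination lasts $(N\log A)^{\Omega(1/\Delta)}$ rounds.

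### 5.1 Construction

Fix integers $N\ge2$, $k\ge1$ and $M\ge2$, and set
$$T=M^k,\quad q=\Big\lceil\frac{N-1}k\Big\rceil,\quad \beta=\lceil8k\ln(4NkT)\rceil,\quad r=\Big\lceil\frac{4k\beta M}N\Big\rceil,\quad Z=10NT^2.$$
Take the complete $M$-ary tree of height $k$, with leaves numbered $1,\dots,T$ from left to right. A node $v$ has height $h(v)$, first leaf $\mathrm{lo}(v)$ and last leaf $\mathrm{hi}(v)$. The children of an internal node $v$ are $v_1,\dots,v_M$.

**Hidden data.** Each player has the $A_0=Z2^r$ actions $(z,s)\in[Z]\times\{0,1\}^r$, and possibly some extra actions. We call $z$ the *label* and $s$ the *string*. Draw the following independently:

- for each player $i$, a uniformly random injection $z_i$ from the nodes to $[Z]$;
- for each player $i$ and internal node $v$, a uniform string $\sigma_{i,v}\in\{0,1\}^r$;
- for each internal node $v$, a *schedule* of $\beta(M-1)$ independent uniform players.

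An action of player $i$ *belongs to* $v$ if its label is $z_i(v)$. Actions that belong to no node are *idle*. Actions that belong to leaf $T$ are *final*.

For an internal node $v$ and $m\in[M]$, let $\nu_{i,v,m}$ be the number of occurrences of $i$ among the first $\beta(m-1)$ entries of the schedule of $v$, capped at $r$. Let $G_{i,v,m}$ consist of the actions of player $i$ that belong to $v$ and whose strings agree with $\sigma_{i,v}$ on the first $\nu_{i,v,m}$ bits. These sets decrease with $m$, and the first contains every action of player $i$ that belongs to $v$.

**Positions and the clock.** An idle action has *position* $\pi(a)=1$. An action that belongs to leaf $t$ has position $t+1$. An action of player $i$ that belongs to an internal node $v$ has position
$$\pi(a)=\mathrm{lo}(v_{m(a)}),\qquad m(a)=\max\{m:a\in G_{i,v,m}\}.$$

An internal node has a *quorum* in an opponent profile $b$ if at least $q$ components of $b$ belong to it. A component that belongs to an internal node $v$ without a quorum *reports* $\mathrm{hi}(v)+1$. Every other component reports its position. The *clock* $f(b)$ is the minimum of $T$ and all reports. No report is smaller than the corresponding position, so
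$$f(b)\ge\min\{T,\ \min_j\pi(b_j)\}.\tag{2}$$

**Payoffs.** Set $u_i(a,b)=U_i(a,f(b))$, where
$$U_i(a,t)=\begin{cases}1&\text{if $a$ belongs to leaf }t,\\[2pt] 1-\dfrac{h(v)}{2k}&\text{if $t$ is a leaf of $v_m$ and }a\in G_{i,v,m},\\[6pt] 0&\text{otherwise.}\end{cases}$$

Best responses advance the clock by one. The actions with the correct strings pay well on whole subtrees, which keeps the dominance margin at order $1/k$. To skip part of a subtree, a quorum must guess bits that have not yet been disclosed. The quorum rule prevents the learner from testing the players one at a time. The hidden bits of all players therefore add up, and this puts $N$ in the base of the bound.

### 5.2 Results

**Theorem 2 (Lower bound).** *Let $A\ge A_0$ and $\Delta\le1/(4k)$. Every game above has $L\le T$, and its $\Delta$-rationalizable actions are exactly the final actions. Any randomized algorithm that uses fewer than $T$ rounds of noiseless full-information feedback fails with probability at least $1/2$ on one of these games.*

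**Corollary 2 (Minimax round complexity).** *There is an absolute constant $C$ with the following property. Let $\Delta\le1/4$ and $X=N\ln A$. If $X\ge\Delta^{-C}$ and $A\ge X^{C/\Delta}$, then the minimax number of full-information rounds is $X^{\Theta(1/\Delta)}$.*

For any $N$ and $\Delta$, both conditions hold for all sufficiently large $A$. Some condition of this kind is necessary, because $L<NA$ best responses always suffice.

The construction can also be compressed into a low dimension, where it matches our bandit upper bound.

**Theorem 3 (Minimax sample complexity of linear games).** *There is an absolute constant $C$ with the following property. If $\Delta\le1/16$ and $d\ge(\Delta^{-1}\ln N)^C$, then the minimax bandit sample complexity of $N$-player linear games of dimension $d$ is $(Nd)^{\Theta(1/\Delta)}$. The lower bound holds even with noiseless full-information feedback.*

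## 6 Conclusion and Future Work

At any fixed margin, a rationalizable profile can be learned in a number of full-information rounds that is polynomial in $N$ and $\log A$, however long the elimination is. The degree of this polynomial is necessarily of order $1/\Delta$. The same holds for bandit samples in linear games, with $d$ in place of $\log A$.

Three questions remain. First, our bounds match only up to a constant factor in the exponent. Second, under bandit feedback in unstructured games, our lower bound is smaller than $A$. It therefore does not exclude a sample complexity of $A\cdot\mathrm{poly}(N,\log A,1/\Delta)$. Third, our algorithm coordinates the players, and we do not know whether players who observe only their own payoffs can attain the same rates.

## A Proof of Theorem 1

**Lemma 1 (Nearly best responses gain a level).** *Suppose that every profile in the support of $W$ has level at least $m$, and that $u_i(a,W)>V_i(W)-\Delta$. Then $\ell(a)\ge m+1$, where $\infty+1=\infty$.*

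**Proof.** Suppose that $l=\ell(a)$ is finite and at most $m$. Every profile in the support of $W$ avoids $E_{l-1}$. The mixed action $x$ that witnesses $a\in E_l$ then gives
$$V_i(W)\ge u_i(x,W)\ge u_i(a,W)+\Delta,$$
which is a contradiction. $\square$

**Proof of Theorem 1.** We proceed in five steps.

**Step 1: Counting calls.** By induction on $j$, any pair returned by $\mathrm{Lift}(j,S,p)$ names a player in $S$. A frozen player therefore takes no further step in the same phase. Each phase has at most $N$ freezing steps and at most one recursive call that returns a profile. The whole call has at most $Nn$ learning steps.

Hence a call makes at most $R(N+1)+Nn\le2NR$ direct recursive calls. One execution of $\mathrm{Lift}(H,[N],p)$ contains at most $\sum_{j=0}^H(2NR)^j\le Q$ calls. Each estimate follows a distinct call, so at most $JQ$ estimates are requested. This count does not require accuracy. Freezing steps are also always well defined, since their condition implies $\mu_i(B)>0$.

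For the analysis, replace every inaccurate estimate by the exact payoff vector. The modified run agrees with the real run with probability at least $1-\delta/2$. Steps 2–4 concern the modified run.

**Step 2: Deterministic invariants.** We claim that each call $\mathrm{Lift}(j,S,p)$ has two properties.

(i) Its current profile never changes outside $S$, and the level of that profile never decreases.

(ii) If it returns $(i,W)$, then $V_i(W)\le\tau_j$. Moreover, every profile in the support of $W$ has level at least that of the input profile.

Both properties are immediate when $S=\emptyset$ or $j=0$. Suppose that they hold for $j-1$.

A profile returned by a recursive call preserves (i). Now consider a freezing step that follows a returned pair $(i,W)$. Every $a\in B$ satisfies
$$u_i(a,W)\ge\tau_{j-1}-7\varepsilon>V_i(W)-\Delta.$$
If $p$ is the profile before the draw, Lemma 1 and the induction hypothesis give
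$$\ell(a)\ge\ell(p)+1\quad\text{for all }a\in B.\tag{3}$$
This proves (i). The support condition in (ii) follows from (i) and the induction hypothesis.

Suppose that the call returns $(i,\overline W)$. Let $g_1,\dots,g_n$ be the estimates in the learning steps of player $i$. The distribution $\mu_i$ changes only in these steps, so (1) applies. Its last term is at most $\varepsilon$ by the choice of $n$. Therefore
$$V_i(\overline W)\le\max_a\frac1n\sum_{t=1}^n g_t(a)+\varepsilon\le(\tau_{j-1}-4\varepsilon)+2\varepsilon=\tau_j,$$
which proves (ii).

We also need a lower bound on $\mu_i(B)$. In a freezing step, the function $\tau_{j-1}+\varepsilon-g$ is nonnegative and has mean less than $5\varepsilon$ under $\mu_i$. It exceeds $7\varepsilon$ outside $B$. Markov's inequality gives
$$\mu_i(B)\ge\tfrac27>\tfrac14.\tag{4}$$

**Step 3: Progress in the elimination order.** For a call with arguments $(j,S,p)$, let $\lambda=\min_{i\notin S}\ell(p_i)$. By (i), a returned profile has level at most $\lambda$. We say that the call *errs* if it returns a profile of level less than $\lambda$. Calls with $S=\emptyset$ or $j=0$ never err.

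A draw $p_i$ in a freezing step is *good* if
$$\mu_i\{a\in B:\ell(a)\le\ell(p_i)\}\ge\frac{\mu_i(B)}{2N}.$$
A phase is *good* if all its draws are good.

Consider a call that errs although none of its direct recursive calls errs. We show that it has at most $R/4$ good phases. Such a call completes all $R$ phases. By (i), the level of its profile stays below $\lambda$ and is therefore finite.

Let $m$ be the level at the start of the current phase, updated whenever a phase ends. Define
$$\Phi=\sum_{i\in S}\mu_i\{a:\ell(a)\le m\}\in[0,N].$$
A learning step decreases $\Phi$ by at most one. A freezing step leaves it unchanged, and an update of $m$ cannot decrease it.

Take a good phase that starts at level $m$ and ends at level $m'$. Its last recursive call does not err, so
$$m'=\min\Big\{\lambda,\ \min_{i\in F}\ell(p_i)\Big\}.$$
Since $m'<\lambda$, some $i\in F$ has $\ell(p_i)=m'$. Neither $p_i$ nor $\mu_i$ has changed since this player was frozen. Its draw was good, so (3) and (4) give
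$$\mu_i\{a:m<\ell(a)\le m'\}\ge\frac1{8N}.$$
Updating $m$ to $m'$ thus increases $\Phi$ by at least $1/(8N)$.

The total decrease of $\Phi$ is at most $Nn$. The number of good phases is therefore at most
$$8N(N+Nn)\le16N^2n\le R/4.$$

**Step 4: Probability of error.** A distribution function evaluated at a draw from that distribution is smaller than $\alpha$ with probability at most $\alpha$. Each draw therefore fails to be good with conditional probability at most $1/(2N)$. A phase has at most $N$ draws, so it is good with conditional probability at least $1/2$. Here we count phases that are never executed as good.

By the Azuma–Hoeffding inequality, a call has at most $R/4$ good phases with conditional probability at most $e^{-R/8}$. If a top-level call errs, then some call in its recursion tree errs while none of its direct recursive calls does. By Step 3 and a union bound, this has probability at most $Qe^{-R/8}$.

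The parameters satisfy $2N\le\sqrt R$ and $R\ge10^4/\Delta^2$. Hence $H\le5/\Delta\le\sqrt R/20$. Using $\ln R\le\sqrt R$, we obtain
$$\ln(2Q)=\ln4+H\ln(2NR)\le\ln4+\frac{3R}{40}\le\frac R8.$$
Each top-level call thus errs with conditional probability at most $1/2$.

**Step 5: Conclusion.** Since $\tau_H<0$, property (ii) forces every top-level call to return a profile. For these calls $\lambda=\infty$, so a call that does not err returns a rationalizable profile. By (i), later calls preserve rationalizability. All $J$ calls err with probability at most $2^{-J}\le\delta/2$. Together with the coupling in Step 1, this gives success probability at least $1-\delta$.

Under full-information feedback, we estimate $(i,W)$ by playing $s$ independent draws from $W$ and averaging the observed vectors of player $i$. By the Azuma–Hoeffding inequality, the estimate is inaccurate with probability at most $2Ae^{-2s\varepsilon^2}$. The choice $s=\lceil32\Delta^{-2}\ln(4AJQ/\delta)\rceil$ makes this at most $\delta/(2JQ)$. $\square$

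## B Proof of Corollary 1

**Proof.** In a general game, estimate each coordinate $u_i(a,W)$ by playing $(a,p_{-i})$ for independent draws $p\sim W$. This multiplies the cost in Theorem 1 by at most $A$.

Now consider a linear game. For each player, choose actions $e_1,\dots,e_{d'}$, with $d'\le d$, whose features form a basis of the feature span with maximal absolute determinant. By Cramer's rule,
$$u_i(a,\cdot)=\sum_{h=1}^{d'}\alpha_h(a)\,u_i(e_h,\cdot)$$
for known coefficients $\alpha(a)\in[-1,1]^{d'}$.

Partition this cube into at most $A'=\lceil4d/\Delta\rceil^d$ cells of side at most $\Delta/(2d)$. Keep one representative action from each occupied cell. The payoffs of an action and its representative differ by at most $\Delta/2$ at every opponent profile.

Let $E'_l$ be the elimination sets of the game restricted to representatives, with margin $\Delta/2$. We show by induction that every representative in $E_l$ lies in $E'_l$. By the induction hypothesis, a profile of representatives that avoids $E'_{l-1}$ also avoids $E_{l-1}$. The dominating mixture from the original game therefore has margin $\Delta$ on it. Replacing the actions in that mixture by their representatives leaves a margin of at least $\Delta/2$. This completes the induction, and it shows that a $(\Delta/2)$-rationalizable profile of the restricted game is $\Delta$-rationalizable in the original game.

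Apply Theorem 1 to the restricted game with margin $\Delta/2$ and $\ln A'=O(d\ln(2d/\Delta))$. To obtain an accurate estimate, estimate each $u_i(e_h,W)$ within $\Delta/(16d)$, take the linear combinations above, and clip them to $[0,1]$. This uses $O(d^3\Delta^{-2}\ln(dJQ/\delta))$ samples per estimate, which gives the stated bound. $\square$

## C Proof of Theorem 2

**Proof.** We first determine the rationalizable actions and then bound what an algorithm can learn in each round.

**Step 1: Dominance.** For an internal node $v$, let $c_{i,v}=(z_i(v),\sigma_{i,v})$. For a leaf $v$, let $c_{i,v}$ be any action of player $i$ that belongs to it. In both cases, $U_i(c_{i,v},t)=1-h(v)/(2k)$ at every leaf $t$ of $v$. In particular, the root action $c=c_{i,\mathrm{root}}$ always pays $1/2$.

We claim that for every action $a$ with $\pi(a)=t\le T$, some mixed action $x$ satisfies
$$U_i(x,t')\ge U_i(a,t')+\frac1{4k}\quad\text{for all }t\le t'\le T.\tag{5}$$
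If $a$ is idle or belongs to a leaf, it pays zero at all these times, and we take $x=c$.

Otherwise $a$ belongs to an internal node $v$. Let $w=v_{m(a)}$, so that $t=\mathrm{lo}(w)$. Put $\gamma=1/(2k)$ and
$$x=(1-\gamma)c_{i,w}+\gamma c.$$
At leaves of $w$, the action $c_{i,w}$ pays $\gamma$ more than $a$, and mixing with $c$ loses at most $\gamma/2$. After $\mathrm{hi}(w)$, the action $a$ pays zero and $x$ pays at least $\gamma/2$. This proves (5).

By induction on $t\le T$, every action of position at most $t$ lies in $E_t$. Indeed, an opponent profile that avoids $E_{t-1}$ has all positions at least $t$. Its clock is then at least $t$ by (2), so (5) applies. Hence $E_T$ contains every action that is not final.

Against a profile of final actions the clock is $T$, and every final action pays one. A second induction shows that no final action is ever eliminated. Thus $L\le T$, and the rationalizable actions are exactly the final ones.

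**Step 2: An ideal run.** For $0\le t\le T$, let $\mathcal F_t$ reveal the following:

- the labels $z_i(v)$ for all players $i$ and all nodes with $\mathrm{lo}(v)\le t$;
- for each child $v_m$ with $\mathrm{lo}(v_m)\le t$, the first $\beta(m-1)$ entries of the schedule of $v$ and the first $\nu_{i,v,m}$ bits of each $\sigma_{i,v}$.

The vector $U_i(\cdot,t')$ is determined by $\mathcal F_t$ whenever $t'\le t$.

We define an ideal clock $f_t(b)$ that is determined by $\mathcal F_t$. If some component of $b$ does not carry a revealed label, set $f_t(b)=1$. Otherwise compute $f_t(b)$ by the rule for $f(b)$, with $m(a)$ replaced by
$$m_t(a)=\max\{m:\mathrm{lo}(v_m)\le t,\ a\in G_{i,v,m}\}.$$

We claim that $f_t(b)\le t+1$. This is clear if some component has no revealed label, which covers $t=0$. It also holds if some component belongs to leaf $t$ or to a node with $\mathrm{hi}(v)<t$, because that component reports at most $t+1$. In the remaining case, all $N-1$ components belong to the $k$ internal ancestors of leaf $t$. One of these ancestors has a quorum, and its components report at most $t$ under the ideal rule.

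Fix the internal randomness of the algorithm, and assume without loss of generality that it uses exactly $T-1$ rounds. In the *ideal run*, the profile $p$ chosen in round $t+1$ is answered with the vectors
$$U_i\big(\cdot,f_t(p_{-i})\big),\qquad i\in[N].$$
By induction and the bound $f_t\le t+1$, this profile is determined by $\mathcal F_t$, and its answer is determined by $\mathcal F_{t+1}$. The output of the ideal run is determined by $\mathcal F_{T-1}$.

**Step 3: When the two clocks differ.** Condition on $\mathcal F_t$, and let $p$ be the ideal profile in round $t+1$. We show that $f(p_{-i})=f_t(p_{-i})$ for every $i$ unless one of two events occurs.

(a) Some component of $p$ has no revealed label but belongs to a node.

(b) For some $i$, an internal ancestor $v$ of leaf $t$ has a quorum in $p_{-i}$, leaf $t$ lies in $v_m$ with $m<M$, and every component $p_j$ of $p_{-i}$ that belongs to $v$ lies in $G_{j,v,m+1}$.

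Suppose that neither event occurs. If $p_{-i}$ has a component with no revealed label, that component is idle and both clocks equal one.

Otherwise, the reports in the two clocks can differ only at internal ancestors $v$ of leaf $t$ that have a quorum. If $t$ lies in $v_m$, then $m_t(a)=\min\{m(a),m\}$ for the actions that belong to $v$. Since (b) fails, one of the components at $v$ has $m(a)\le m$. The smallest report at $v$ is therefore the same in both clocks.

**Step 4: Probability of the two events.** The tree has fewer than $2T$ nodes. A fixed unrevealed label is thus assigned to a node with conditional probability at most
$$\frac{2T}{Z-2T}\le\frac1{4NT}.\tag{6}$$
Hence (a) has conditional probability at most $1/(4T)$.

For (b), fix $i$ and $v$, and let $Y$ be the set of players whose components in $p_{-i}$ belong to $v$. We may assume that $|Y|\ge q$. Expose the next $\beta$ entries of the schedule of $v$ one at a time. With each entry, expose the next bit of the scheduled player, if that player has a hidden bit left.

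Since $q\ge N/(2k)$, the choice of $r$ gives $\beta(M-1)\le qr/2$. At any time, at most $q/2$ players have had all $r$ bits exposed. Each entry therefore selects a member of $Y$ with a hidden bit with conditional probability at least $q/(2N)$. That bit disagrees with the player's chosen string with probability $1/2$, and any such disagreement excludes (b) for this pair $(i,v)$. The pair thus contributes probability at most
$$\Big(1-\frac q{4N}\Big)^\beta\le e^{-\beta/(8k)}\le\frac1{4NkT}.$$
There are at most $Nk$ pairs, so (b) has conditional probability at most $1/(4T)$.

**Step 5: Conclusion.** The real and ideal runs agree except with probability at most $(T-1)/(2T)$. The labels of leaf $T$ are not revealed by $\mathcal F_{T-1}$. By (6), the first component of the ideal output is final with probability at most $1/(4NT)$.

By Step 1, the algorithm succeeds with probability at most
$$\frac{T-1}{2T}+\frac1{4NT}\le\frac12.$$
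Averaging over its internal randomness shows that it fails with probability at least $1/2$ on some fixed game. $\square$

## D Proof of Corollary 2

**Proof.** The upper bound follows from Theorem 1, since $1/\Delta\le X$.

For the lower bound, the definitions in Section 5.1 give $\beta=O(k^2\ln(NM))$. Hence, for an absolute constant $C_1$,
$$\ln A_0\le C_1\,k\ln(NM)\Big(1+\frac{k^2M}N\Big).\tag{7}$$
Choose $k=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$ and $M=\lfloor\sqrt X\rfloor$. For large $C$, we have $M\ge X^{1/4}\ge2$ and $NM\le X^2$. Then (7) gives
$$\ln A_0\le2C_1k\ln X+\frac{2C_1k^3\ln X}{\sqrt X}\,\ln A.$$
For sufficiently large $C$, the condition $A\ge X^{C/\Delta}$ bounds the first term by $\frac12\ln A$. The condition $X\ge\Delta^{-C}\ge(4k)^C$ does the same for the second term. Thus $A\ge A_0$, and Theorem 2 shows that at least $M^k\ge X^{1/(32\Delta)}$ rounds are necessary. $\square$

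## E Proof of Theorem 3

**Proof.** The upper bound follows from Corollary 1, since $1/\Delta\le d$. For the lower bound, use the construction of Section 5.1 with no extra actions and with
$$k=\Big\lfloor\frac1{16\Delta}\Big\rfloor\ge\frac1{32\Delta},\qquad M=\big\lfloor(Nd)^{1/4}\big\rfloor.$$
For large $C$, we have $M\ge(Nd)^{1/8}\ge2$.

**Step 1: Features.** A *prefix of length $\nu$* is a label followed by $\nu$ bits, where $0\le\nu\le r$. Write $a|_\nu$ for the prefix of length $\nu$ of an action $a$. There are fewer than $2A_0$ prefixes in total.

Assign to each prefix $\kappa$ a unit vector $\psi(\kappa)$ of dimension $d_0=\lceil4\xi^{-2}\ln(2A_0)\rceil$, so that distinct prefixes have inner product at most $\xi=1/(16k(k+1))$ in absolute value. Every player uses the features
$$\phi(a)=\big(1,\psi(a|_0),\dots,\psi(a|_r)\big).$$
These features do not depend on the hidden data.

Their dimension is $1+(r+1)d_0=O(k^4\ln^2A_0)$. By (7) and $M/N\le d^{1/4}$, this is $O(k^{10}\sqrt d\,\ln^2(Nd))$. For sufficiently large $C$, the assumption on $d$ makes it at most $d$. We pad the features with zeros.

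**Step 2: Linear payoffs.** The function $U_i(\cdot,t)$ is a sum of $k+1$ terms, one for each node on the path to leaf $t$. Each term is a coefficient in $[0,1]$ times an indicator $\mathbf 1\{a|_\nu=\kappa\}$, where the prefix $\kappa$ is determined by $\mathcal F_t$.

Replace each indicator by $\langle\psi(a|_\nu),\psi(\kappa)\rangle$, and call the resulting sum $\widetilde U_i(a,t)$. Then
$$|\widetilde U_i(a,t)-U_i(a,t)|\le(k+1)\xi=\frac1{16k}.$$
Define
$$u_i(a,b)=\tfrac14+\tfrac12\,\widetilde U_i(a,f(b)).$$
These payoffs lie in $[0,1]$ and are linear in $\phi(a)$.

**Step 3: Hardness.** The mixtures in (5) now have margin at least
$$\frac12\Big(\frac1{4k}-\frac2{16k}\Big)=\frac1{16k}\ge\Delta.$$
As in Step 1 of Appendix C, every action that is not final is eliminated.

Steps 2–5 of Appendix C use only two properties of the payoffs. The first is that a correct output must consist of final actions. The second is that the payoff vectors at clock values up to $t$ are determined by $\mathcal F_t$. Both hold here, so every algorithm with success probability $2/3$ needs at least
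$$M^k\ge(Nd)^{1/(256\Delta)}$$
rounds of noiseless full-information feedback. Such feedback contains the bandit observations, so the same lower bound applies to bandit samples. $\square$
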